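# Matching Graphs with Community Structure: Second-Order Limits and the Value of Side-Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the matching of all but a vanishing fraction of the vertices of two correlated random graphs with community structure. We first give a sufficient condition that holds for arbitrary edge distributions and has one constraint for each set of communities. It contains the achievable region of Shirani, Garg and Erkip, and it meets a converse whenever the edge likelihood ratios are $n^{o(1)}$. Our main result determines the region one order further. Under regularity conditions, we locate each constraint to within $o(n)$ nats, on a leading term of order $n\log n$, both when the community memberships are given as side-information and when they are hidden. Hiding the memberships shifts each constraint by a difference of two conditional entropies. The result also identifies the communities that can still be matched outside the region. In balanced models, side-information has no second-order value if and only if each graph alone determines its memberships up to $o(n)$ nats.

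## I. Introduction

Graph matching underlies the de-anonymization of social networks and the alignment of biological networks and databases. Two graphs with correlated edges are observed, and the task is to find the hidden correspondence between their vertices.

The limits of matching are best understood for homogeneous graphs. Sparse Erdős–Rényi graphs were treated in [3], [4], and Gaussian weights in [5]. For Gaussian and dense Erdős–Rényi graphs, Wu, Xu and Yu [6] showed that almost all vertices can be matched once the mutual information per edge passes $(2+o(1))\log n/n$, and almost none below this point. In sparse graphs the matchable vertices are described by dense subgraphs of the intersection graph [7], [8]. Vassaux [9] extended this description to sparse inhomogeneous graphs, including block models. Other results on binary block models and inhomogeneous graphs, mainly on exact matching, appear in [10]–[13].

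General edge distributions with community structure were considered by Shirani, Garg and Erkip [1], [2]. The achievability and converse results of [1] differ by a factor of at least four, already for one community. It is also observed there that the guarantee for typicality matching is the same whether or not the memberships are known. This leaves open both the true achievable region and the effect of side-information on an optimal algorithm.

We address both questions. Let $n_a$ be the size of community $a$. For a set $S$ of communities, let $\mathcal I(S)$ be the total mutual information of the edge pairs that touch $S$. For regular models (Definition 4), we show that the achievable region is given, to within $o(n)$, by

$$
\mathcal I(S)\ \ge\ \sum_{a\in S}\log n_a!\;+\;\begin{cases}0&\text{with side-information,}\\ H_S-H_\emptyset&\text{without side-information,}\end{cases}
$$

for all nonempty $S$. Here $H_S$ is the conditional entropy of the memberships when the communities outside $S$ are aligned and those in $S$ are made independent across the two graphs. We also give a leading-order achievability theorem that needs no regularity. A threshold known up to a factor $1+o(1)$, as in [6], cannot distinguish the two cases above, because they differ by $O(n)$. To our knowledge, neither the second-order region nor the gap between the two cases was known for graphs with community structure.

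Several ideas come from earlier work. The decomposition into edge cycles is used in [1], [3], [6], and the balance between the number of permutations with short cycles and their correlation is central to [7]. Controlling the true likelihood uniformly over error sets follows [6]. Describing the matchable vertices as the optimizer of a set function follows [8]. The main new tool is Theorem 2, which separates the uncertainty about the memberships from the uncertainty about the matching.

Section II sets up the model, and Section III states two bounds for permuted sequences. Sections IV and V contain the achievability and converse results, and Section VI concludes. All proofs are in the Appendix.

## II. Preliminaries

Logarithms are natural, and "whp" means with probability tending to one. The number of communities $c$ and a constant $K\ge1$ are fixed. The sizes $n_1,\dots,n_c$ sum to $n$ and satisfy $n_a\ge n/K$. The distributions and alphabets may depend on $n$.

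### A. Problem Formulation

For $a,b\in[c]$, let $P_{ab}=P_{ba}$ be a probability density on $\mathcal X\times\mathcal Y$ with respect to a product of $\sigma$-finite measures. Counting measures on finite alphabets give the model of [1]. The marginals are $p_{ab}$ and $q_{ab}$. Put $L_{ab}=P_{ab}/(p_{ab}q_{ab})$, with $L_{ab}=1$ where the denominator vanishes.

**Definition 1 (Correlated Graphs with Community Structure).** Let $z:[n]\to[c]$ be uniform among the membership functions with sizes $(n_a)$, and let $\pi$ be an independent uniform permutation of $[n]$. For a vertex pair $e=\{u,v\}$, write $z(e)=\{z(u),z(v)\}$. Given $\theta=(z,\pi)$, the pairs $(X_e,Y_{\pi(e)})$ are independent with laws $P_{z(e)}$. The resulting law of $G=(X,Y)$ is $P_\theta$. The memberships in the second graph are $z'=z\circ\pi^{-1}$.

**Definition 2 (Matching Algorithm).** An algorithm knows the sizes and the distributions. It observes $(G,z,z')$ if it operates *with side-information*, and $G$ alone otherwise. It outputs a permutation $\hat\pi$, whose *error set* is $\{v:\hat\pi(v)\ne\pi(v)\}$. It is *successful* if the expected size of this set is $o(n)$.

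**Definition 3 (Information of a Set of Communities).** For $0<\lambda\le1/2$, let

$$
I_{ab}=\mathbb E_{P_{ab}}\log L_{ab},\qquad J^\lambda_{ab}=\lambda^{-1}\big(1-\mathbb E_{P_{ab}}L_{ab}^{-\lambda}\big).
$$

Put $N_{aa}=\binom{n_a}2$, and $N_{ab}=n_an_b$ for $a\neq b$. For $S\subseteq[c]$, define

$$
\mathcal I(S)=\sum_{a\le b:\ \{a,b\}\cap S\ne\emptyset}N_{ab}I_{ab},
$$

and define $\mathcal J_\lambda(S)$ in the same way from $J^\lambda_{ab}$. We write $V_S=z^{-1}(S)$ and $n_S=|V_S|$.

The quantity $J^\lambda_{ab}$ is nonnegative and increases to $I_{ab}$ as $\lambda\downarrow0$.

**Definition 4 (Regular Model).** The model is *regular* if, for all $a,b,a',b'$:

- **(R1)** $I_{ab}\le K\log n/n$ and $I_{aa}\ge\log n/(Kn)$;
- **(R2)** $|\log L_{ab}|\le B$, where $1\le B=o(\log n/\log\log n)$;
- **(R3)** $P_{ab}\le KP_{a'b'}$.

Condition (R3) is required only in the absence of side-information.

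**Remark 1.** Condition (R1) places the model at the scale of the threshold. One example is a block model subsampled at the critical order, whose parent edge probabilities are of a common order, bounded away from one, and at least $\exp(-o(\log n/\log\log n))$. No assumption is made on whether the communities can be detected.

### B. Error Sets and Decoupled Graphs

For $T\subseteq[n]$, let $\mathcal E(T)$ be the set of vertex pairs that meet $T$. The *profile* of $T$ is $\mathbf x=(x_a)$, where $x_a=|T\cap z^{-1}(a)|$. We write $\mathbf x!=\prod_ax_a!$.

Let $\mathbb E_{\mathbf x}$ denote the average over a random set $S$ that contains each $a$ independently with probability $x_a/n_a$. Counting the pairs in each block gives

$$
\sum_{e\in\mathcal E(T)}I_{z(e)}=\mathbb E_{\mathbf x}\mathcal I(S)+\frac12\sum_aI_{aa}\,x_a(n_a-x_a).\tag{1}
$$

The same identity holds for $J^\lambda$.

**Definition 5 (Decoupled Graphs).** The law $Q_{\theta,T}$ is obtained from $P_\theta$ by making $X_e$ and $Y_{\pi(e)}$ independent, with unchanged marginals, for every $e\in\mathcal E(T)$. Thus

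$$
P_\theta=e^{\iota(T)}Q_{\theta,T},\qquad \iota(T)=\sum_{e\in\mathcal E(T)}\iota_e,\qquad \iota_e=\log L_{z(e)}(X_e,Y_{\pi(e)}).
$$

**Definition 6 (Equivocation).** Fix $T$ with $|T|=\sum_a x_a$. Let $\Theta(T,\mathbf x)$ be the set of $\theta$ for which $\pi$ is the identity outside $T$ and $T$ has profile $\mathbf x$. Draw $\theta$ uniformly from this set, draw $G$ from $Q_{\theta,T}$, and put

$$
H(\mathbf x)=H(z,z'\mid G).
$$

When $x_a=n_a\mathbf 1(a\in S)$, this quantity is denoted by $H_S$. Note that $0\le H(\mathbf x)\le2n\log c$.

## III. Likelihood Ratios of Permuted Sequences

An incorrect hypothesis pairs the wrong edges, and it may also assign them the wrong distributions. The first bound handles both errors at once.

**Theorem 1.** Let $(X_i,Y_i)\sim P_i$, $i\in[N]$, be independent, with marginals $p_i,q_i$. Let $\hat P_i$ be arbitrary densities with marginals $\hat p_i,\hat q_i$ and ratios $\hat L_i=\hat P_i/(\hat p_i\hat q_i)$. Let $\tau$ be a permutation of $[N]$. Suppose that on each cycle of $\tau$, of length $\ell$, the numbers $t_i$ have a common value in $[0,1-1/\ell]$. Then, with $0^0=1$,

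$$
\mathbb E\prod_i\hat L_i(X_i,Y_{\tau(i)})^{t_i}\left(\frac{\hat p_i(X_i)\hat q_i(Y_{\tau(i)})}{p_i(X_i)q_i(Y_i)}\right)^{1/2}\le1 .
$$

Using this bound costs $O(n)$ nats for the unknown memberships. The second-order results need a finer tool.

**Definition 7 (Close Laws and Pairings).** Let $Q=\prod_iQ_i$ be a product law of finitely many coordinates $\omega_i$, and put $K'=36K\log(4c)$. A product law $Q'$ is *close* to $Q$ if the ratios $r_i=Q_i'/Q_i$ satisfy

$$
1/K\le r_i\le K,\qquad \sum_i\operatorname{Var}_{Q_i}(r_i)\le K'n .
$$

For $B\ge1$, a *$(B,\chi)$-pairing* for $Q$ is a product $\Lambda=\prod(1+g_{ij}(\omega_i,\omega_j))$ over at most $n^2$ disjoint pairs of coordinates. Each $g_{ij}$ must have mean zero in each argument under $Q$, and satisfy $|\log(1+g_{ij})|\le B$ and $\mathbb E_Qg_{ij}^2\le\chi^2$.

**Theorem 2.** Let $W=\sum_lQ^l/Q$, where $(Q^l)$ is a finite nonempty family of laws close to $Q$. There is a constant $C=C(K,c)$ such that the following hold for $|s|\le1$.

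i) $\log\mathbb E_QW^s\le s\,\mathbb E_Q\log W+Cns^2$.

ii) Let $Q'$ be close to $Q$. Let $\Lambda$ and $\Lambda'$ be $(B,\chi)$-pairings for $Q$ and $Q'$, respectively, with at most $n$ pairs in common. Then

$$
\left|\log\frac{\mathbb E_{Q'}[W^s\Lambda\Lambda']}{\mathbb E_{Q'}[W^s]}\right|\le e^{CB}\chi\,(n+n^2\chi^2).\tag{2}
$$

**Remark 2.** In our application, $W$ sums over candidate memberships, while $\Lambda$ and $\Lambda'$ describe the true matching and a competing one. For regular models the right side of (2) is $n^{1/2+o(1)}$.

## IV. Matching Pairs of Correlated Graphs

We use the *posterior sampling scheme*. It draws $\hat\theta=(\hat z,\hat\pi)$ from the conditional law of $\theta$ given the observations, and outputs $\hat\pi$. The joint law of $(\theta,\hat\theta,G)$ is unchanged when $\theta$ and $\hat\theta$ are swapped. We refer to this standard fact, the Nishimori identity [16], as *exchangeability*.

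### A. Matching under Arbitrary Edge Distributions

**Theorem 3.** Let $\lambda=\lambda_n\in(0,1/2]$ satisfy $\lambda\log n\to\infty$, and fix $\delta>0$. If

$$
\mathcal J_\lambda(S)\ge(1+\delta)\,n_S\log n\qquad\text{for all nonempty }S\subseteq[c],\tag{3}
$$

then posterior sampling without side-information is successful.

**Remark 3.** The sufficient condition of [1, Theorems 2 and 3] is

$$
4(1-\alpha)n\log n\le\sum_{a\le b}N_{ab}\,D\big(P_{ab}\,\|\,(1-\beta_{ab})p_{ab}q_{ab}+\beta_{ab}P_{ab}\big).\tag{4}
$$

Here $\alpha_an$ vertices of community $a$ are fixed, $\alpha=\sum_a\alpha_a$ is bounded away from one, and $\beta_{ab}$ is the fraction of pairs in block $(a,b)$ with both ends fixed. We read (4) as required for every $(\alpha_a)$, which is what the union bound in [1] needs. The maximum printed there would admit a community with no correlated edges.

Appendix C shows that (4) implies (3) with $\lambda=2/5$ and $1+\delta=15/8$. Theorem 3 therefore strictly enlarges that region.

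### B. Matching in Presence of Side-information

Define

$$
\Delta^{\rm si}(S)=\mathcal I(S)-\sum_{a\in S}\log n_a!\,.
$$

**Theorem 4.** Assume (R1) and (R2), and let $\Delta=\Delta^{\rm si}$. Let $T$ be the error set of posterior sampling with side-information. Then whp there is a set $\hat S\subseteq[c]$ such that

$$
|T\,\triangle\,V_{\hat S}|=o(n/\log n),\qquad\Delta(\hat S)\le\min_{S\subseteq[c]}\Delta(S)+o(n).\tag{5}
$$

In particular, the scheme is successful if $\Delta(S)\ge\delta n$ for some fixed $\delta>0$ and all nonempty $S$.

The last assertion follows from (5) because $\Delta(\emptyset)=0$.

### C. Matching in Absence of Side-information

Define

$$
\Delta^{0}(S)=\mathcal I(S)-\sum_{a\in S}\log n_a!-(H_S-H_\emptyset).
$$

The following is our main achievability result.

**Theorem 5.** Assume (R1)–(R3). The error set of posterior sampling without side-information satisfies (5) whp, with $\Delta=\Delta^0$. In particular, the scheme is successful if $\Delta^0(S)\ge\delta n$ for some fixed $\delta>0$ and all nonempty $S$.

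Theorem 5 includes models in which the communities can be only partly recovered. When distinct laws are well separated, the equivocations have a closed form. For a given $S$, consider three equivalence relations:

1. On $S$: $a\sim a'$ if $p_{ab}=p_{a'b}$ for all $b$.
2. On $S$: $a\sim a'$ if $q_{ab}=q_{a'b}$ for all $b$.
3. On $[c]\setminus S$: $a\sim a'$ if $P_{ab}=P_{a'b}$ for all $b\notin S$, and $(p_{ab},q_{ab})=(p_{a'b},q_{a'b})$ for all $b\in S$.

**Proposition 1.** Assume (R3). Suppose that within each of the families $(P_{ab})$, $(p_{ab})$ and $(q_{ab})$, any two laws are either equal for all $n$ or at squared Hellinger distance $\omega(1/n)$. Then

$$
H_S=\sum_A\sum_{a\in A}n_a\log\frac{n_A}{n_a}+o(n),
$$

where $A$ runs over the classes of each of the three relations in turn.

## V. Converse Results

**Theorem 6.** Fix $\delta>0$.

i) For arbitrary edge distributions, if $\mathcal I(S)\le(1-\delta)n_S\log n$ for some nonempty $S$, then no algorithm is successful, even with side-information.

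For a regular model, let $\Delta$ be $\Delta^{\rm si}$ or $\Delta^0$ according to the scenario.

ii) If $\Delta(S)\le-\delta n$ for some $S$, then every algorithm mismatches more than $n/(3K)$ vertices whp.

iii) If $\Delta(S)\ge\Delta(S^*)+\delta n$ for all $S\ne S^*$, then every algorithm correctly matches only $o(n)$ vertices of $V_{S^*}$ in expectation. Hence the optimal fraction of correctly matched vertices is $1-n_{S^*}/n+o(1)$.

The converse in [1] is the case $S=[c]$ of part i). The remaining constraints complete the region.

**Corollary 1.** Suppose that $L_{ab}\le n^{o(1)}$ for all $a,b$, and put

$$
\kappa_n=\min_{S\ne\emptyset}\frac{\mathcal I(S)}{n_S\log n}.
$$

In both scenarios, successful matching is possible if $\liminf\kappa_n>1$ and impossible if $\liminf\kappa_n<1$.

Side-information thus has no value at leading order. Its value at the next order is simplest to state for balanced models.

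**Corollary 2.** Assume (R1)–(R3) and $I_{ab}\ge\log n/(Kn)$ for all $a,b$. Suppose that the sums $\sum_bn_bI_{ab}$, $a\in[c]$, agree up to a factor $1+o(1)$. Then the threshold for $\mathcal I([c])$ is $\sum_a\log n_a!$ with side-information and $\sum_a\log n_a!+\Gamma$ without it, where

$$
\Gamma=H(z|X)+H(z'|Y)-H(z|X,Y,\pi).
$$

For every fixed $\delta>0$, almost all vertices can be matched at $\delta n$ above the threshold, and almost none at $\delta n$ below it. Moreover,

$$
\max\{H(z|X),H(z'|Y)\}\le\Gamma\le H(z|X)+H(z'|Y).
$$

In particular, $\Gamma=o(n)$ if and only if both $H(z|X)$ and $H(z'|Y)$ are $o(n)$.

**Remark 4.** Take two equal communities and uniform binary edges, with correlation $\rho$ within communities and $-\rho$ across them. Then $I_{ab}=\rho^2/2+O(\rho^4)$, and Proposition 1 gives $\Gamma=2n\log2+o(n)$. The thresholds are

$$
\frac{n\rho^2}4=\begin{cases}\log n-1-\log2+o(1)&\text{with side-information,}\\ \log n-1+\log2+o(1)&\text{without side-information.}\end{cases}
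$$

Strictly between them, almost every vertex can be matched with side-information, and almost none without it.

## VI. Conclusion

We have enlarged the achievable region of [1] for all edge distributions, and shown that the new region is optimal at leading order when the likelihood ratios are $n^{o(1)}$. For regular models we have found the region to second order in both scenarios, together with the set of matchable communities and the cost of hidden memberships. The results do not cover the $o(n)$ window around the boundary, and the leading-order bounds need not meet when single edges carry order $\log n$ nats. We make no claim of computational efficiency.

## Appendix

### A. Proof of Theorem 1

The expectation factors over the cycles of $\tau$, so consider one cycle of length $\ell$. Its vector of exponents is a convex combination of the zero vector and the $\ell$ binary vectors with exactly one zero. By Hölder's inequality, it suffices to treat binary exponents of which at least one is zero.

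In that case the expectation equals $\int\prod_iA_i(x_i,y_i)\hat A_i(x_i,y_{\tau(i)})$, where, with $0/0=0$,

$$
A_i=\frac{P_i}{\sqrt{p_iq_i}},\qquad \hat A_i=\begin{cases}\hat P_i/\sqrt{\hat p_i\hat q_i},&t_i=1,\\ \sqrt{\hat p_i\hat q_i},&t_i=0.\end{cases}
$$

Every one of these kernels is a contraction between $L^2$ spaces. Indeed, for any density $P$ with marginals $p,q$, the Cauchy–Schwarz inequality gives

$$
\int P(x,y)\frac{|f(x)|}{\sqrt{p(x)}}\frac{|g(y)|}{\sqrt{q(y)}}\le\|f\|_2\|g\|_2 .
$$

Choose $i$ with $t_i=0$. The integral around the cycle is the inner product of the unit vector $\sqrt{\hat p_i}$ with the image of the unit vector $\sqrt{\hat q_i}$ under a product of contractions. It is therefore at most one. ∎

### B. Proof of Theorem 2

The constant $C$ may change from line to line. Write $r_i^l=Q_i^l/Q_i$. Let $\langle\cdot\rangle_\omega$ be the average over $l$ with weights proportional to $Q^l(\omega)$, and set $v_i(\omega)=\langle\operatorname{Var}_{Q_i}r_i^l\rangle_\omega$. By closeness,

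$$
\sum_iv_i(\omega)\le K'n\quad\text{for every }\omega.\tag{6}
$$

*Part i).* Replacing $\omega_i$ by $x$ multiplies $W$ by $\langle r_i^l(x)/r_i^l(\omega_i)\rangle_\omega$. This factor lies in $[K^{-2},K^2]$. By convexity, its variance under $x\sim Q_i$ is at most $K^2v_i(\omega)$.

Let $\operatorname{Ent}f=\mathbb Ef\log f-\mathbb Ef\log\mathbb Ef$, and let a subscript $i$ denote integration over coordinate $i$ only. Using $\log y\le y-1$,

$$
\operatorname{Ent}_i(W^s)\le\frac{\operatorname{Var}_i(W^s)}{\mathbb E_iW^s}\le Cs^2W(\omega)^sv_i(\omega).
$$

For product measures, $\operatorname{Ent}f\le\sum_i\mathbb E\operatorname{Ent}_if$ [14, Ch. 4]. Together with (6), this gives $\operatorname{Ent}(W^s)\le Cns^2\,\mathbb EW^s$. Equivalently, the derivative of $s^{-1}\log\mathbb EW^s$ is at most $Cn$. This function tends to $\mathbb E\log W$ at zero. Integrating from zero, as in Herbst's argument, proves i) for both signs of $s$.

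*Part ii).* For $t\in[0,1]$, replace every factor $1+g$ of the two pairings by $1+tg$, and put $\Phi(t)=\mathbb E_{Q'}[W^s\Lambda_t\Lambda'_t]$. Let $\nu_t$ be the probability law proportional to $Q'W^s\Lambda_t\Lambda'_t$. Then

$$
(\log\Phi)'(t)=\sum_g\mathbb E_{\nu_t}\frac g{1+tg},\tag{7}
$$

where the sum runs over the factors of both pairings.

Fix a factor $g$ on coordinates $i,j$. Let $\mu=\mu_i\otimes\mu_j$ be the law under which it is centered, namely $Q_i\otimes Q_j$ or $Q'_i\otimes Q'_j$. Given the other coordinates of $\omega$, the law of these two under $\nu_t$ is proportional to $(1+tg)F\mu$, for a function $F$ with $e^{-CB}\le F\le e^{CB}$. The conditional mean of $g/(1+tg)$ is therefore at most $e^{CB}|\mathbb E_\mu gF|$ in absolute value. This is at most $e^{CB}\chi$, so the pairs common to both pairings contribute at most $e^{CB}\chi n$ to (7).

For any other pair, we can take

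$$
F(x,y)=\alpha(x)\beta(y)\,\langle a_l(x)b_l(y)\rangle_\omega^{\,s},\qquad a_l(x)=\frac{r_i^l(x)}{r_i^l(\omega_i)},\quad b_l(y)=\frac{r_j^l(y)}{r_j^l(\omega_j)}.
$$

Here $\alpha(x)$ is $Q_i'(x)/\mu_i(x)$ times the factor $1+tg^*(x,\omega_{i^*})$ of the other pairing that contains $i$. If there is no such factor, set $g^*=0$. The function $\beta$ is defined likewise.

Let $(x,y)$ and $(\tilde x,\tilde y)$ be independent with law $\mu$. Since $g$ is centered in each argument,

$$
\mathbb E_\mu gF=\mathbb E\big[g(x,y)\{F(x,y)-F(\tilde x,y)-F(x,\tilde y)+F(\tilde x,\tilde y)\}\big].
$$

Put $d_i^2=(\alpha(x)-\alpha(\tilde x))^2+\langle(a_l(x)-a_l(\tilde x))^2\rangle_\omega$, and define $d_j$ from $\beta$ and $(b_l)$ in the same way.

To bound the braces, interpolate $(\alpha,(a_l))$ linearly between its values at $\tilde x$ and $x$, and do the same for $(\beta,(b_l))$ between $\tilde y$ and $y$. The braces equal the integral of the mixed derivative of $F$ over the unit square. Each term of this derivative contains exactly one increment from each side, and its other factors are bounded by $e^{CB}$. By Cauchy–Schwarz for $\langle\cdot\rangle_\omega$, the braces are at most $e^{CB}d_id_j$ in absolute value. Since $d_i$ and $d_j$ are independent for fixed $\omega$,

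$$
|\mathbb E_\mu gF|\le e^{CB}\chi\,(\mathbb Ed_i^2+\mathbb Ed_j^2).
$$

Furthermore,

$$
\mathbb Ed_i^2\le e^{CB}\Big(v_i(\omega)+\operatorname{Var}_{Q_i}(Q_i'/Q_i)+\mathbb E_{x\sim Q_i}\,g^*(x,\omega_{i^*})^2\Big).
$$

Each coordinate lies in at most two factors. By (6) and the closeness of $Q'$, the first two terms in parentheses sum to $O(n)$ over all factors. Under $\nu_t$, the coordinate $\omega_{i^*}$ has density at most $e^{CB}$ with respect to $Q_{i^*}$, because this holds conditionally on all other coordinates. The third term thus has $\nu_t$-mean at most $e^{CB}\chi^2$.

There are at most $2n^2$ factors, so (7) is at most $e^{CB}\chi(n+n^2\chi^2)$ in absolute value. Integrating over $t$ proves (2). ∎

### C. Proof of Theorem 3 and Remark 3

For a candidate $\hat\theta$ with error set $T$, write $\hat z'=\hat z\circ\hat\pi^{-1}$ and

$$
R_1=\prod_e\frac{p_{\hat z(e)}}{p_{z(e)}}(X_e),\qquad R_2=\prod_e\frac{q_{\hat z'(e)}}{q_{z'(e)}}(Y_e),\qquad R_3=\prod_{e\notin\mathcal E(T)}\frac{P_{\hat z(e)}}{P_{z(e)}}(X_e,Y_{\pi(e)}).
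$$

Whenever $\hat\pi=\pi$ outside $T$, the laws $Q_{\theta,T}$ and $Q_{\hat\theta,T}$ are products over the same coordinates. These are the pairs $(X_e,Y_{\pi(e)})$ for $e\notin\mathcal E(T)$, and the single variables $X_e$ and $Y_{\pi(e)}$ for $e\in\mathcal E(T)$.

**Lemma 1.** For the posterior sample, whp $\log R_j\ge-O(n)$ for $j=1,2,3$. Under (R3), whp $Q_{\hat\theta,T}$ is close to $Q_{\theta,T}$.

*Proof.* Fix $\theta$. As the candidate varies, each $R_j$ ranges over at most $(2c)^n$ functions of $G$, each of mean at most one. Put $A=n(2c)^n$. By Markov's inequality, whp all these functions satisfy $R\le A$ and $\sqrt R\le A\,\mathbb E_\theta\sqrt R$.

Swapping $\theta$ and $\hat\theta$ inverts each $R_j$. By exchangeability, the posterior sample therefore has $R_j\ge1/A$ whp. The three functions it selects then satisfy $\mathbb E_\theta\sqrt R\ge A^{-3/2}$.

A likelihood ratio $r\le K$ of mean one satisfies

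$$
\mathbb E\sqrt r=1-\tfrac12\mathbb E(\sqrt r-1)^2\le\exp\big(-\operatorname{Var}(r)/(8K)\big).\tag{8}
$$

Under (R3), the variances of all factors of $R_1,R_2,R_3$ thus sum to at most $36K\log A\le K'n$. These factors include every coordinate ratio of $Q_{\hat\theta,T}/Q_{\theta,T}$. ∎

*An upper bound for all candidates.* Fix $\theta$ and a candidate $\hat\theta$. Let $\tau=\pi^{-1}\hat\pi$ and $\hat\iota_e=\log L_{\hat z(e)}(X_e,Y_{\hat\pi(e)})$. Let $\ell_v$ be the length of the cycle of $\tau$ through $v$, and set $t_v=1-1/\ell_v$.

Call a pair *antipodal* if its ends are opposite on an even cycle. There are at most $n/2$ such pairs. Every other pair $\{u,v\}$ has an orbit of length at least $\max(\ell_u,\ell_v)$. Theorem 1 therefore applies with $t_e=0$ on antipodal pairs and $t_e=\max(t_u,t_v)$ on the others.

The sum $\sum_vt_v$ equals $n$ minus the number of cycles. The generating function for the number of cycles gives

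$$
\sum_\tau n^{-\sum_vt_v}=\prod_{j=0}^{n-1}(1+j/n)\le e^{n/2}.
$$

There are at most $c^n$ choices of $\hat z$. By Markov's inequality, whp every candidate satisfies

$$
\sum_et_e\hat\iota_e+\tfrac12\log(R_1R_2)\le\log n\sum_vt_v+O(n).\tag{9}
$$

*A lower bound for the posterior sample.* Let $\psi_\lambda(\zeta)=(1-\zeta^\lambda)/\lambda+\zeta-1\ge0$. In any block, put $\zeta=1/L$. Then $\mathbb E_P\zeta\le1$ and

$$
J^\lambda=\mathbb E_P\psi_\lambda(\zeta)+1-\mathbb E_P\zeta .\tag{10}
$$

Put $h=\sqrt{\log n/\lambda}$, so that $h=o(\log n)$ and $\lambda h\to\infty$. For large $n$, we have $\lambda\psi_\lambda(\zeta)\ge1/3$ whenever $\zeta<e^{-h}$. Thus $P(\log L>h)\le3\lambda J^\lambda$, and

$$
\mathbb E_Pe^{-\lambda\min(\log L,h)}\le1-\lambda J^\lambda(1-3e^{-\lambda h}).
$$

Apply the Chernoff bound with deviation $n/\lambda$, and take a union bound over the $2^n$ vertex sets. By (1) and (3), whp every $U\subseteq[n]$ satisfies

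$$
\sum_{e\in\mathcal E(U)}\min(\iota_e,h)\ge(1+\delta/2)|U|\log n-n/\lambda .
$$

By exchangeability, the same holds whp for the scores $\hat\iota_e$ of the posterior sample. Take $U=\{v:t_v>s\}$ and integrate over $s\in[0,1]$. Removing the antipodal pairs costs at most $nh/2$, so

$$
\sum_et_e\hat\iota_e\ge(1+\delta/2)\log n\sum_vt_v-o(n\log n).
$$

Together with (9) and Lemma 1, this gives $\sum_vt_v=o(n)$ whp. Every mismatched vertex has $t_v\ge1/2$, which proves Theorem 3. ∎

*Proof of Remark 3.* In (4), fix half of each community in $S$ and all of every other community. Blocks that avoid $S$ contribute zero. The other blocks have $\beta_{ab}\ge1/5$ for large $n$, and the divergence is nonincreasing in $\beta_{ab}$.

Let $\phi(\zeta)=-\log(\frac15+\frac45\zeta)+\frac45(\zeta-1)$. Then

$$
D\big(P\,\|\,\tfrac45pq+\tfrac15P\big)=\mathbb E_P\phi(\zeta)+\tfrac45(1-\mathbb E_P\zeta).
$$

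Since $\frac15+\frac45\zeta\ge\zeta^{4/5}$, we have $\phi''\le\frac{16}{25}\zeta^{-8/5}=\frac{16}{15}\psi_{2/5}''$. Both functions and their first derivatives vanish at $1$. By (10), the divergence is at most $\frac{16}{15}J^{2/5}$. Hence (4) gives $2n_S\log n\le\frac{16}{15}\mathcal J_{2/5}(S)$. ∎

### D. Proof of Theorems 4 and 5

We prove Theorem 5 and then describe the simplifications that give Theorem 4. We begin with two lemmas on the equivocation.

Fix $\theta\in\Theta(T,\mathbf x)$ and let $Q=Q_{\theta,T}$. Define

$$
\bar Q_{\mathbf y}=\sum_{\hat\theta\in\Theta(T,\mathbf y)}Q_{\hat\theta,T},\qquad\bar P_{\mathbf x}=\sum_{\hat\theta\in\Theta(T,\mathbf x)}P_{\hat\theta},\qquad M(\mathbf y)=\prod_a\binom{n_a}{y_a}.
$$

For $\hat\theta\in\Theta(T,\mathbf x)$, the law $Q_{\hat\theta,T}$ depends only on $(\hat z,\hat z')$, and each such pair arises from $\mathbf x!$ parameters. Write $\bar Q_{\mathbf x}/Q=\mathbf x!\,(w+w')$, where $w$ sums $Q_{\hat\theta,T}/Q$ over the pairs whose law is close to $Q$, and $w'$ sums over the rest.

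**Lemma 2.** The following hold.

a) $\mathbb E_Q\log(\bar Q_{\mathbf x}/Q)=\log\mathbf x!+H(\mathbf x)$.

b) $\mathbb E_Q[\bar Q_{\mathbf y}/\bar Q_{\mathbf x}]\le M(\mathbf y)/M(\mathbf x)$ and $\mathbb E_\theta[\bar Q_{\mathbf x}/\bar P_{\mathbf x}]\le1$.

c) $\mathbb E_Q\log w\ge H(\mathbf x)-1$.

*Proof.* Relabel the two graphs by permutations that preserve $T$ and agree outside $T$. These relabelings act transitively on each $\Theta(T,\mathbf y)$. The expectations in a) and b) are therefore the same for all $\theta\in\Theta(T,\mathbf x)$, and we may average over $\theta$.

The average in a) is $H(\theta|G)=\log\mathbf x!+H(\mathbf x)$, computed in the model of Definition 6. The averages in b) are at most $|\Theta(T,\mathbf y)|/|\Theta(T,\mathbf x)|$ and $1$, respectively. Moreover,

$$
|\Theta(T,\mathbf y)|=M(\mathbf y)\,\frac{(|T|!)^2\,(n-|T|)!}{\prod_an_a!}.
$$

For c), the true memberships give $w\ge1$, so $\log(w+w')\le\log w+\sqrt{w'}$. By (8), $\mathbb E_Q\sqrt{w'}\le c^{2n}e^{-K'n/(8K)}\le1$. ∎

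**Lemma 3.** If $k=\sum_a|x_a-n_a\mathbf 1(a\in S)|=o(n)$, then $H(\mathbf x)\le H_S+o(n)$.

*Proof.* The model of Definition 6 has three groups of vertices: the shared vertices outside $T$, the copy of $T$ in the first graph, and its copy in the second. The labels $\xi=(z,z')$ are arranged uniformly and independently in the three groups. A *cell* is the set of vertices of one group that carry one label.

Let $i_{\mathbf x}$ and $i_S$ be the values of $I(\xi;G)$ in the models that define $H(\mathbf x)$ and $H_S$. The two values of $H(\xi)$ differ by $o(n)$, by Stirling's formula. It therefore suffices to show that $i_{\mathbf x}\ge i_S-o(n)$.

Let $i_0$ be the mutual information in a reduced model, which has $k$ fewer vertices in each nonempty cell of the model for $S$. The reduced model is obtained from either of our two models by deleting a set $U$ that consists of a prescribed number of uniformly chosen vertices from each cell. Write $G_{-U}$ for the remaining coordinates. Since $U$ and $G$ are independent given $\xi$, in the model for $\mathbf x$ we have

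$$
i_0=I(\xi;G_{-U}|U)\le I(\xi,U;G)=i_{\mathbf x}.
$$

In the model for $S$, fix an integer $\ell\ge3$ and choose uniformly $\ell$ disjoint deletion sets $\mathbf U=(U_1,\dots,U_\ell)$. Then $H(\mathbf U)=o(n)$, and each coordinate survives at least $\ell-2$ of the deletions.

For each value $\mathbf u$, the function $f(A)=I(\xi;G_A|\mathbf U=\mathbf u)$ is monotone and submodular, because the coordinates are independent given $\xi$. Also $f(\emptyset)=0$. For such functions, Shearer's inequality [15] states that $\sum_jf(A_j)\ge d\,f(\text{all coordinates})$ whenever the sets $A_j$ cover every coordinate at least $d$ times. Hence

$$
(\ell-2)(i_S-H(\mathbf U))\le(\ell-2)I(\xi;G|\mathbf U)\le\sum_jI(\xi;G_{-U_j}|\mathbf U)\le\ell\,i_0 .
$$

The last step uses $I(\xi;G_{-U_j}|\mathbf U)\le I(\xi,\mathbf U;G_{-U_j}|U_j)=i_0$. Since $i_S=O(n)$ and $\ell$ is arbitrary, $i_0\ge i_S-o(n)$. ∎

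We now turn to the theorem. Put $\eta=1/(4K^2)$ and fix $0<\epsilon\le\eta/20$. Condition on $\theta$, and relabel the second graph so that $\pi$ is the identity. Write $\Delta=\Delta^0$ and $\Delta_*=\min_S\Delta(S)$. For a set $T$ with profile $\mathbf x$, define

$$
S(T)=\{a:x_a>n_a/2\},\qquad k=|T\triangle V_{S(T)}|,\qquad m(T)=n+k\log n .
$$

All union bounds over $T$ use the estimate

$$
\sum_Te^{-\gamma m(T)}\le2^ce^{-\gamma n}(1+n^{-\gamma})^n\to0\qquad\text{if }\ \gamma\log n/\log\log n\to\infty.\tag{11}
$$

*Step 1: The true likelihood.* For $0<L\le e^B$, we have $L\log^2L\le(2+B)(L\log L-L+1)$. Indeed, the right side minus the left vanishes at $1$ and has derivative $(B-\log L)\log L$. Hence $\mathbb E\iota_e^2\le3BK\log n/n$.

By Chebyshev's inequality, whp each $\iota(V_S)$ is within $\epsilon n/2$ of $\mathcal I(S)$. The difference $\iota(T)-\iota(V_{S(T)})$ is a signed sum of at most $kn$ independent terms bounded by $B$. For $|s|\le1/B$, its centered log-moment generating function is at most $3s^2BKk\log n$.

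Taking $s=\pm\epsilon/(6BK)$, we find that this difference deviates from its mean by more than $\epsilon k\log n+\epsilon n/2$ with probability at most $2e^{-\gamma m(T)}$, where $\gamma=\epsilon^2/(12BK)$. By (R2) and (11), whp

$$
|\iota(T)-\mathbb E_\theta\iota(T)|\le\epsilon m(T)\quad\text{for all }T.\tag{12}
$$

Also, $\log x_a!\le(x_a/n_a)\log n_a!$ by convexity. Combining this with (1) and (R1) gives

$$
\mathbb E_\theta\iota(T)-\log\mathbf x!\ge\mathbb E_{\mathbf x}\Delta^{\rm si}(S)+\eta k\log n.\tag{13}
$$

*Step 2: Candidates with a given error set.* Let $Q=Q_{\theta,T}$. Let $\mathcal A_T$ consist of the candidates $\hat\theta$ such that $Q_{\hat\theta,T}$ is close to $Q$ and $\hat\theta\in\Theta(T,\mathbf y)$ for some $\mathbf y$ with $M(\mathbf y)\le e^{\epsilon n}M(\mathbf x)$. This set contains $\theta$. Put

$$
W_T=\sum_{\hat\theta\in\mathcal A_T}\frac{Q_{\hat\theta,T}}Q,\qquad Z_T={\sum_{\hat\theta\in\mathcal A_T}}^{\!\!*}\ \frac{P_{\hat\theta}}{P_\theta},
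$$

where the starred sum is restricted to candidates whose error set is exactly $T$.

For a candidate in the starred sum, let $Q'=Q_{\hat\theta,T}$, $\Lambda=P_\theta/Q$ and $\Lambda'=P_{\hat\theta}/Q'$. In every block,

$$
\mathbb E_{pq}(L-1)^2\le4e^B\,\mathbb E_{pq}(\sqrt L-1)^2\le4e^BI .
$$

So $\Lambda$ and $\Lambda'$ are pairings with $\chi^2=n^{-1+o(1)}$. A common pair corresponds to some $e\in\mathcal E(T)$ with $\hat\pi(e)=e$. Since $\hat\pi$ moves every vertex of $T$, it must transpose the ends of $e$, so there are at most $n/2$ common pairs.

Theorem 2 ii) with $s=-1$ now gives, uniformly in $T$,

$$
\mathbb E_\theta\frac{Z_Te^{\iota(T)}}{W_T}={\sum}^*\,\mathbb E_{Q'}\frac{\Lambda\Lambda'}{W_T}\le e^{o(n)}{\sum}^*\,\mathbb E_Q\frac{Q'/Q}{W_T}\le e^{o(n)}.
$$

By Markov's inequality and (11), whp

$$
\log Z_T\le-\iota(T)+\log W_T+\epsilon m(T)\quad\text{for all }T.\tag{14}
$$

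Next apply both parts of Theorem 2, with $Q'=Q$ and $\Lambda'=1$. For any $W$ as in that theorem,

$$
\log\mathbb E_\theta W^s\le s\,\mathbb E_Q\log W+Cns^2+o(n).
$$

Choosing $|s|$ to be a sufficiently small constant gives a constant $\gamma>0$ such that

$$
P_\theta\big(|\log W-\mathbb E_Q\log W|>\epsilon m(T)\big)\le2e^{-\gamma m(T)}.\tag{15}
$$

By Lemma 2 a), b) and Jensen's inequality,

$$
\mathbb E_Q\log W_T\le\log\mathbf x!+H(\mathbf x)+\epsilon n+c\log(n+1).\tag{16}
$$

For large $n$ and all $T$, we also have

$$
H(\mathbf x)\le\mathbb E_{\mathbf x}H_S+\epsilon m(T).\tag{17}
$$

If $k>n/\sqrt{\log n}$, this follows from $0\le H\le2n\log c$. Otherwise it follows from Lemma 3, since the random set equals $S(T)$ with probability $1-O(k/n)$.

Combining (11)–(17), we obtain that whp

$$
\log Z_T\le H_\emptyset-\mathbb E_{\mathbf x}\Delta(S)-\eta k\log n+6\epsilon m(T)\quad\text{for all }T.\tag{18}
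$$

*Step 3: The normalizing constant.* Let $Z=\sum_{\hat\theta}P_{\hat\theta}/P_\theta$, where the sum is over all candidates. Choose $S$ with $\Delta(S)=\Delta_*$, and apply Lemma 2 with $T=V_S$. By part b), whp $\bar P_{\mathbf x}\ge\bar Q_{\mathbf x}/n$. On this event,

$$
Z\ge n^{-1}e^{-\iota(V_S)}\,\mathbf x!\,w .
$$

Part c), together with (15) for $W=w$ and (12), shows that whp

$$
\log Z\ge H_\emptyset-\Delta_*-3\epsilon n.\tag{19}
$$

*Step 4: The posterior sample.* Call a profile *good* if

$$
\mathbb E_{\mathbf x}\Delta(S)-\Delta_*+\tfrac\eta2k\log n\le10\epsilon n.\tag{20}
$$

If the profile of $T$ is not good, then (18) and (19) give $Z_T/Z\le e^{-\epsilon m(T)}$. By (11), the sum of these terms tends to zero.

Now let $T$ be the error set of the posterior sample, with profile $\mathbf x$ under $z$ and profile $\hat{\mathbf x}$ under $\hat z$. By Lemma 1 and the preceding paragraph, whp

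$$
M(\hat{\mathbf x})\le e^{\epsilon n}M(\mathbf x)\ \Longrightarrow\ \mathbf x\text{ is good}.
$$

By exchangeability, whp the same implication holds with the two profiles swapped.

Suppose both implications hold and $M(\hat{\mathbf x})>e^{\epsilon n}M(\mathbf x)$. The swapped implication shows that $\hat{\mathbf x}$ is good. Its value of $k$ is then $O(n/\log n)$, so $M(\hat{\mathbf x})=e^{o(n)}$, which is a contradiction. Hence $\mathbf x$ is good whp.

Under $\mathbb E_{\mathbf x}$, the random set equals $S(T)$ with probability at least $2^{-c}$. So (20) yields

$$
k\log n\le20\epsilon n/\eta,\qquad\Delta(S(T))-\Delta_*\le10\cdot2^c\epsilon n .
$$

Since $\epsilon$ can be taken arbitrarily small, (5) holds with $\hat S=S(T)$. This proves Theorem 5.

*With side-information.* Restrict every sum to candidates with $(\hat z,\hat z')=(z,z')$. Only the profile $\mathbf x$ then occurs, and all $\mathbf x!$ candidates in $\Theta(T,\mathbf x)$ have $Q_{\hat\theta,T}=Q$. Closeness is automatic, so (R3) is not needed. We have $W_T=\mathbf x!$ and $w=1$, and all equivocations are replaced by zero. The second inequality of Lemma 2 b) follows by relabeling $T$ within the communities of the second graph. Steps 1–4 then prove Theorem 4. ∎

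### E. Proof of Proposition 1

We use the three groups from the proof of Lemma 3, each with its corresponding equivalence relation. Rearranging the labels within an equivalence class, inside its group, leaves $Q_{\theta,V_S}$ unchanged. Therefore

$$
H_S\ge\sum_A\log\frac{n_A!}{\prod_{a\in A}n_a!},
$$

and Stirling's formula gives the lower bound.

By Lemma 2 c) and Jensen's inequality, $H_S-1$ is at most the logarithm of the number of close pairs $(\hat z,\hat z')$. Since $\operatorname{Var}(r)\ge\mathbb E(\sqrt r-1)^2$, the separation assumption implies that a close pair changes the law of only $o(n^2)$ coordinates.

In each group, consider the joint type of the true label $a$ and the candidate label $\hat a$. There are polynomially many triples of types. Take the triple containing the most close pairs, and pass to a subsequence along which it converges.

Suppose that $(a,\hat a)$ and $(a',\hat a)$ both have positive limiting mass in one group. For each label $b$ in any group joined to it by coordinates, including the group itself, choose $\hat b$ such that $(b,\hat b)$ has positive limiting mass. The coordinate laws for $(a,b)$ and $(a',b)$ must both equal the law for $(\hat a,\hat b)$, since otherwise $\Omega(n^2)$ coordinates would change. Thus $a\sim a'$, and in the limit $\hat a$ determines the class of $a$.

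The labels $a$ and $\hat a$ have the same marginal distribution. Hence, in the limit,

$$
H(\hat a|a)=H(a|\hat a)\le H(a\mid\text{class of }a).
$$

In a group of $N$ vertices, at most $e^{NH(\hat a|a)}$ candidates have a given joint type. Multiplying over the three groups gives the upper bound. ∎

### F. Proof of Theorem 6 and the Corollaries

*Part i).* Reveal $z$, $z'$ and the restriction of $\pi$ to the complement of $V_S$. The remaining entropy of $\pi$ is $\sum_{a\in S}\log n_a!=n_S\log n-O(n)$. The law $Q_{\theta,V_S}$ does not depend on the unrevealed part of $\pi$. The conditional mutual information between $\pi$ and $G$ is therefore at most $D(P_\theta\|Q_{\theta,V_S})=\mathcal I(S)$.

If an algorithm is successful, Fano's inequality applied to each vertex gives $H(\pi|G,z,z')=o(n\log n)$. Hence $\mathcal I(S)\ge(1-o(1))n_S\log n$, contrary to the assumption.

*Part ii).* Let $T$ be the error set of a posterior sample. By (5), whp $\hat S\ne\emptyset$, and so $|T|\ge n/K-o(n)$.

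Given any algorithm, let $\varphi$ be the posterior probability that its output has at most $n/(3K)$ errors. Two permutations within this Hamming distance of the output are within $2n/(3K)$ of each other. Since $\theta$ and $\hat\theta$ are conditionally independent draws from the posterior,

$$
(\mathbb E\varphi)^2\le\mathbb E\varphi^2\le P\big(|T|\le2n/(3K)\big)\to0 .
$$

*Part iii).* By (5), whp $\hat S=S^*$, so $\mathbb E|T\triangle V_{S^*}|=o(n)$. In particular, posterior sampling attains the stated fraction.

Let $\mu_{vu}$ be the posterior probability that $\pi(v)=u$ and $z(v)\in S^*$. Then

$$
\mathbb E\sum_{v,u}\mu_{vu}^2\le\mathbb E|V_{S^*}\setminus T|=o(n).
$$

By Cauchy–Schwarz, any output $\tilde\pi$ satisfies $\mathbb E\sum_v\mu_{v\tilde\pi(v)}\le\sqrt{n\cdot o(n)}=o(n)$. ∎

*Corollary 1.* Write $L_{ab}\le e^B$ with $1\le B=o(\log n)$, and take $\lambda=(B\log n)^{-1/2}$. Identity (10) also holds for $I$, with $\psi_0(\zeta)=\zeta-1-\log\zeta$. On $\zeta\ge e^{-B}$,

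$$
\psi_\lambda''=(1-\lambda)\zeta^\lambda\psi_0''\ge(1-o(1))\psi_0''.
$$

Thus $J_{ab}^\lambda\ge(1-o(1))I_{ab}$. Now apply Theorem 3 for achievability, and Theorem 6 i) along a subsequence for the converse. ∎

*Corollary 2.* The balance assumption gives, in either scenario,

$$
\Delta(S)=\frac{n_S}n\Delta([c])+\frac12\sum_{a\in S,\,b\notin S}n_an_bI_{ab}+o(n\log n).
$$

Every nonempty proper $S$ therefore has $\Delta(S)\ge\min\{0,\Delta([c])\}+\Omega(n\log n)$. Theorems 4, 5 and 6 iii) give the stated thresholds, with $\Gamma=H_{[c]}-H_\emptyset$.

By Definition 6, $H_{[c]}=H(z|X)+H(z'|Y)$ and $H_\emptyset=H(z|X,Y,\pi)$. The bounds on $\Gamma$ follow from $0\le H_\emptyset\le\min\{H(z|X),H(z'|Y)\}$. ∎
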